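\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf 1}

\title{\textsc{The Semimartingale Boundary without a Model}\\
Universality, Optimal Tests and Likelihood Collapse at $H=3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

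\begin{document}
\maketitle

\begin{abstract}
One path of $Y=X+\sigma B^H$ is observed at $n$ equally spaced times in a fixed
interval. Here $B^H$ is a fractional Brownian motion and $X$ is an independent
semimartingale whose volatility, drift and jumps are unrestricted.

We obtain four results. First, no choice of $X$ lowers Cheridito's threshold
$3/4$. More generally, if some independent semimartingale turns a continuous
Gaussian process into a semimartingale, then so does a Gaussian martingale.
Second, an explicit test separates the composite hypothesis $H\le3/4$ from
$H>3/4$ at the optimal rate $(\log n)^{-3/2}$, for every $X$. Third, we construct
a test of the semimartingale hypothesis that is valid for all semimartingales
and attains the exact minimax detection boundary of the Gaussian model with
known volatility. The price of not knowing $H$ is $\sqrt{2\log\log\log n}$.
Finally, in the mixed fractional Brownian model with any true $H>3/4$, the
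maximum likelihood estimator of $H$ converges to $3/4$ and falls on the wrong
side with limiting probability one half. We find its limit law and that of the
likelihood ratio.
\end{abstract}

\section{Introduction}

A price process that is not a semimartingale lies outside the standard theory of
arbitrage and outside most of high-frequency econometrics. Mixed fractional
models show how hard it can be to see this failure. \citet{Cheridito2001} proved
that, for $H>1/2$ and $\sigma\ne0$, the sum $W+\sigma B^H$ of a Brownian motion
and an independent fractional Brownian motion is a semimartingale exactly when
$H>3/4$. In that case its law is equivalent to Wiener measure. The quadratic
variation is the same on both sides of the threshold.

\citet{CSXZ2026} asked how to decide from data on which side one is. They
established local asymptotic normality at $H=3/4$ and proposed score tests of
\begin{equation}\label{eq:problem}
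H_0:\ H\le\tfrac34\qquad\text{against}\qquad H_1:\ H>\tfrac34 .
\end{equation}
Their theory concerns Gaussian models with a known, constant Brownian volatility,
a fixed $\sigma>0$ and a horizon tending to infinity. The tests are calibrated at
the single point $H=3/4$. Their application points to a harder problem. It treats
each trading day separately, so the horizon is fixed. Intraday prices have
stochastic volatility and jumps. Moreover, the median fitted $\sigma$ is
$0.0002$, and at $\sigma=0$ the index $H$ is not identified.

The other available results do not settle this problem. \citet{DMS2015}
estimate $H$ in the Gaussian model by power variations. \citet{CK2023} and
\citet{CaiShang2026} develop likelihood theory for $H>3/4$ under long-span or
small-noise asymptotics. The closest semiparametric work is \citet{CDM2025}. They
allow a modulated and correlated fractional part, which we do not. However, they
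exclude jumps, require volatility as regular as an It\^o semimartingale, and
estimate the variance of the fractional part at the rate $n^{3/2-2H}$, which
degenerates at the boundary. On the probabilistic side, \citet{BCE2023} replace
$W$ in Cheridito's problem by certain Gaussian martingales, and \citet{BR2016}
study the semimartingale property of infinitely divisible processes. We know of
no earlier result for a general semimartingale $X$.

We show that no model for $X$ is needed. The Gaussian score is, up to its
diagonal, the gain of a trading rule that is linear in past returns. We pass the
position through a bounded function. The gain is then bounded in probability
under every semimartingale. In the presence of a Gaussian component,
integration by parts produces an explicit trace term, and the truncation
preserves that term. With a suitable choice of weights it preserves even the
optimal constant. If $c_t$ is the spot variance of $X$ and $\gamma_H$ is the
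autocovariance of fractional Gaussian noise, the detection boundary for unknown
$H\le3/4$ is
\begin{equation}\label{eq:boundary}
\sigma^4n^{3-4H}\sum_{k=1}^{n-1}\gamma_H(k)^2\int_0^1\frac{\mathrm dt}{c_t^2}
=2\log\log\log n .
\end{equation}
The triple logarithm comes from the critical point. Any neighborhood of $3/4$
contains of order $\log\log n$ almost orthogonal score directions, while the rest
of the parameter interval contains boundedly many. For the same reason, the
maximum likelihood estimator is drawn to $3/4$ when the data are Brownian, or
equivalent in law to Brownian motion.

Several tools are borrowed. We use the good-integrator property of Bichteler and
Dellacherie, and the quasimartingale approach to Gaussian processes of
\citet{JM1982} and \citet{Stricker1983}, on which Cheridito also relied. The
exponential supermartingale in Section~\ref{sec:detect} is of a kind familiar from
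self-normalization \citep{dlP2009}. Iterated logarithms as a price of adaptive
testing go back to \citet{Spokoiny1996}, and our lower bound uses the truncated
second moment method \citep{IS2003}. The slow divergence of the likelihood ratio
is analogous to the phenomenon found for normal mixtures by \citet{Hartigan1985}
and quantified by \citet{LiuShao2004}. The stationary process that governs it
also appears for random polynomials \citep{DPSZ2002}.

Section~\ref{sec:setup} introduces the model, the critical coordinate and the
basic decomposition. Section~\ref{sec:main} states the results, and
Sections~\ref{sec:univ}--\ref{sec:lik} prove them. The appendix contains the
deterministic covariance estimates.

\section{Model setup, critical objects and an exact decomposition}\label{sec:setup}

\subsection{The model}

All processes are defined on $[0,1]$ and start at zero. Put $t_i=i/n$ and
$L=\log n$. The increments of $X,Y,G$ over $(t_{i-1},t_i]$ are denoted by
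$x_i,y_i,g_i$. A semimartingale is a c\`adl\`ag semimartingale in some filtration,
and hence in its own. Write the Lebesgue decomposition of its quadratic variation,
and the associated information, as
\[
\mathrm d[X]_t=c_t\dd t+\varsigma(\mathrm dt),\qquad
\mathcal I(X):=\int_0^1c_t^{-2}\dd t\in(0,\infty].
\]
The singular measure $\varsigma$ includes the squared jumps. We use three standard
facts \citep[Chapters II--IV]{Protter2005}.
\begin{enumerate}[label=(S\arabic*)]
\item The sums $\sum_ih_ix_i$, with $|h_i|\le1$ and $h_i$ known at time
$t_{i-1}$, are bounded in probability, uniformly in $h$ and $n$.
\item For each $\epsilon>0$, outside an event of probability at most $\epsilon$,
the path of $X$ coincides with that of an adapted process
$X'=X^{\rm m}+X^{\rm v}$. Here $X^{\rm m}$ is a square-integrable martingale and
$X^{\rm v}$ has square-integrable total variation.
\item If predictable processes $U^n$ tend to zero pointwise and are dominated by a
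locally bounded predictable process, then $\int_0^1U^n\dd X\to0$ in probability.
\end{enumerate}
Processes independent of $X$ may be added to the initial $\sigma$-field, and $X$
remains a semimartingale. We do so whenever we integrate against $X$. Since
$x_i^2=[X]_{t_i}-[X]_{t_{i-1}}+2\int_{(t_{i-1},t_i]}(X_{t-}-X_{t_{i-1}})\dd X_t$,
fact (S3) gives, for uniformly bounded predictable weights $h_i=h_{n,i}$,
\begin{equation}\label{eq:qv}
\sum_ih_ix_i^2=\int_0^1h_{\lceil nt\rceil}\dd[X]_t+o_P(1).
\end{equation}

Fix $1/2<\underline H<3/4<\overline H<1$ and let
$\mathcal J=[\underline H,\overline H]$. Implicit constants may depend on
$\mathcal J$. The increments of $\sigma B^H$ have covariance matrix
$\sigma^2n^{-2H}\Gamma_H$, where $\Gamma_H=(\gamma_H(|i-j|))_{i,j\le n}$,
$\gamma_H(0)=1$, and
\begin{equation}\label{eq:gamma}
\gamma_H(k)=\alpha_H\int_{-1}^1(1-|v|)(k+v)^{2H-2}\dd v\quad(k\ge1),\qquad
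\alpha_H=H(2H-1).
\end{equation}
In particular $\gamma_H(k)$ is positive and decreasing in $k\ge1$.

\subsection{The critical coordinate}

Distances between Hurst indices should be measured in the coordinate $\tau$
defined by
\[
\eta:=2H-\tfrac32,\qquad \tau:=\operatorname{sgn}(\eta)\log(1+L|\eta|),\qquad
L_\eta:=\frac{L}{1+L|\eta|}=Le^{-|\tau|}.
\]
Let $\norm{\gamma_H}^2=\sum_{k=1}^{n-1}\gamma_H(k)^2$. The normalized kernel, the
normalized covariance and the signal strength are
\[
a^H_k:=\frac{\gamma_H(k)}{\norm{\gamma_H}}\quad(1\le k<n),\qquad
A_H:=\frac{\Gamma_H}{\norm{\Gamma_H}_\F},\qquad
\rho_n(\sigma,H):=\sigma^2n^{-\eta}\norm{\gamma_H}.
\]
For example, $\rho_n(\sigma,3/4)^2\sim\frac9{64}\sigma^4L$. The next lemma is
proved in the appendix. Primes refer to a second index $H'$.

\begin{lemma}\label{lem:geom}
Uniformly in $H,H'\in\mathcal J$ and large $n$, the following hold.
\begin{enumerate}[label=(\alph*)]
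\item $\norm{\gamma_H}^2\asymp n^{-1}\norm{\Gamma_H}_\F^2\asymp(1+n^{2\eta})L_\eta$,
$\norm{\Gamma_H}_\op\le2n^{2H-1}$ and $\norm{A_H}_\op^2\lesssim1/L_\eta$. The $k$th
largest eigenvalue of $\Gamma_H$ is $\gtrsim(n/k)^{2H-1}$.
\item $\norm{\partial_\tau a^H}_2+\norm{\partial_\tau A_H}_\F\lesssim1$. If
$H\ge3/4$, then $\norm{\partial_H(n^{1-2H}\Gamma_H)}_\F\lesssim L^{3/2}$.
\item If $H,H'\le3/4$, then $\tr(A_HA_{H'})\lesssim e^{-|\tau-\tau'|/2}$, and
$\sum_{k\ge\delta n}(a_k^H)^2\le C_\delta/L$ for each $\delta>0$.
\item If $0<\delta<1$ and $1/(\delta L)\le|\eta|,|\eta'|\le\delta$, then
\[
\tr(A_HA_{H'})=\frac{2\sqrt{|\eta\eta'|}}{|\eta|+|\eta'|}\,\ind\{\eta\eta'>0\}+O(\delta).
\]
\end{enumerate}
\end{lemma}

\subsection{An exact decomposition of truncated scores}

\begin{proposition}\label{prop:dec}
Let $Y=X+G$, where $G$ is a centered Gaussian process independent of $X$. Let $K_i$
be a deterministic linear form in the increments with index less than $i$. Let
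$f_i$ be smooth functions with $|f_i|,|f_i'|\le C_f$. Put
\[
\Theta_{ij}=\Cov(K_i(G),g_j),\qquad
v^2=\sup_{h\in[-1,1]^n}\Var\Bigl(\sum_ih_ig_i\Bigr).
\]
Then
\begin{equation}\label{eq:dec}
\sum_if_i(K_i(Y))\,y_i=\sum_i\Theta_{ii}f_i'(K_i(Y))+\sum_if_i(K_i(Y))\,x_i+D,
\end{equation}
where $\E D^2\le C_f^2\bigl(v^2+\sum_{i,j}|\Theta_{ij}\Theta_{ji}|\bigr)$.
\end{proposition}

\begin{proof}
Condition on $X$. Write $g_i=\langle e_i,\xi\rangle$ and
$K_i(G)=\langle k_i,\xi\rangle$ for a standard Gaussian vector $\xi$, and let
$U(\xi)=\sum_if_i(K_i(Y))e_i$. Then \eqref{eq:dec} holds with
$D=\langle U,\xi\rangle-\operatorname{div}U$. Gaussian integration by parts gives
the usual identity $\E D^2=\E|U|^2+\E\tr((\nabla U)^2)$. Finally $|U|\le C_fv$ and
$\tr((\nabla U)^2)=\sum_{i,j}f_i'f_j'\,\Theta_{ij}\Theta_{ji}$.
\end{proof}

When $X$ is a semimartingale, the second sum on the right of \eqref{eq:dec} is
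$O_P(1)$. This holds uniformly in $G$, by (S1) applied conditionally on $G$. To
bound the first sum from below we use $\tanh'(z)\ge e^{-2|z|}$ and Jensen's
inequality: for probability weights $p_i$,
\begin{equation}\label{eq:jensen}
\sum_ip_i\tanh'(z_i)\ge\exp\Bigl(-2\sum_ip_i|z_i|\Bigr).
\end{equation}
Our tests use moving averages of past returns. For a kernel $b=(b_k)_{1\le k<n}$, let
\[
K_i^b(Y):=\sqrt n\sum_{k=1}^{i-1}b_k\,y_{i-k}.
\]

\begin{corollary}\label{cor:dec}
Let $Y=X+\sigma B^H$ with $X$ a semimartingale independent of $B^H$. Uniformly over
$H\in\mathcal J$ and bounded $\sigma$, $\norm b_2$ and $C_f$, we have
$n^{-1}\sum_i|K_i^b(Y)|=O_P(1)$ and
\begin{equation}\label{eq:dec2}
\sum_if_i(K_i^b(Y))\,y_i
=\sigma^2n^{-\eta}\,\frac1n\sum_if_i'(K_i^b(Y))\sum_{k<i}b_k\gamma_H(k)+O_P(1).
\end{equation}
\end{corollary}

\begin{proof}
Take $G=\sigma B^H$. Its increments are positively correlated, so $v=\sigma$. By
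Lemma~\ref{lem:geom}(a), their covariance matrix has operator norm at most
$2\sigma^2/n$. The coefficient matrix of $(K_i^b)_i$ has Frobenius norm at most
$n\norm b_2$. Hence
$\sum|\Theta_{ij}\Theta_{ji}|\le\norm\Theta_\F^2\le4\sigma^4\norm b_2^2$, and
\eqref{eq:dec2} follows. The first claim follows from (S2), the bound
$\Var K_i^b(G)\le2\sigma^2\norm b_2^2$, and
\[
\frac1n\sum_i\E K_i^b(X^{\rm m})^2\le\norm b_2^2\,\E(X_1^{\rm m})^2,\qquad
\frac1n\sum_i|K_i^b(X^{\rm v})|\le\frac{\norm b_1}{\sqrt n}\int_0^1|\mathrm dX^{\rm v}|
\le\norm b_2\int_0^1|\mathrm dX^{\rm v}|.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Universality of the threshold}

One might expect jumps, singular drifts or irregular volatility to conceal more
dependence than Brownian motion does. The first theorem shows that they do not.

\begin{theorem}\label{thm:univ}
Let $G$ be a continuous centered Gaussian process and $W$ an independent Brownian
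motion. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $X+G$ is a semimartingale for some semimartingale $X$ independent of $G$.
\item $W_{\mu(\cdot)}+G$ is a semimartingale for some deterministic, nondecreasing,
right-continuous function $\mu$ with $\mu(0)=0$.
\end{enumerate}
If these conditions hold and $G$ has stationary increments, then $W+G$ is a
semimartingale on $[0,t_*]$ for every $t_*<1$. In particular, if $\sigma\ne0$ and
$H\in(0,1/2)\cup(1/2,3/4]$, then $X+\sigma B^H$ is not a semimartingale for any
semimartingale $X$ independent of $B^H$.
\end{theorem}

\subsection{A test of the composite boundary hypothesis}

We turn to problem \eqref{eq:problem}. Let $\omega_n\to\infty$ with
$\omega_n=o(\sqrt L)$. The divergence may be arbitrarily slow. Define
\[
b_k:=\frac{L/2+\omega_n\sqrt L-\log k}{L^{3/2}\sqrt k}\,\ind\{k\le n/2\},\qquad
S_n:=\sum_{i>n/2}\tanh(K_i^b(Y))\,y_i ,
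\]
and reject $H_0:H\le3/4$ when $S_n\le\sqrt{\omega_n}$. No nuisance parameter is
estimated.

\begin{theorem}\label{thm:composite}
Let $Y=X+\sigma B^H$, where $X$ is any semimartingale independent of $B^H$. Let
$0<\underline\sigma\le\overline\sigma<\infty$.
\begin{enumerate}[label=(\roman*)]
\item The rejection probability tends to zero uniformly over
$H\in[\underline H,3/4]$ and $\sigma\in[\underline\sigma,\overline\sigma]$.
\item It tends to one uniformly over $H\in[3/4+7\omega_nL^{-3/2},\overline H]$ and
$\sigma\in[0,\overline\sigma]$.
\item The rate is optimal. Even if $X=W$ and $\sigma$ is known, for fixed $h>0$ no
test of $H=3/4$ against $H=3/4+hL^{-3/2}$ has both error probabilities tending to zero.
\end{enumerate}
\end{theorem}

\subsection{The sharp detection boundary}

Now let the null hypothesis be that $Y$ is a semimartingale. Under the alternative
the fractional component may be weak, and its index lies in a nonempty set
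$\mathcal H_n\subset[\underline H,3/4]$. Call a set of indices $\epsilon$-separated if
their $\tau$-values are pairwise at least $\epsilon$ apart. Let $N_n$ be the largest
cardinality of a $1$-separated subset of $\mathcal H_n$. Choose
\[
u_n\to\infty\quad\text{with}\quad2\log N_n\le u_n^2\le L,\qquad
q_n:=\lceil u_n^{1/25}\rceil .
\]
Let $\mathcal G_n$ be a maximal $1/q_n$-separated subset of $\mathcal H_n$. It has at
most $q_nN_n$ points. Fix continuous functions $0\le w_j\le j$ that are uniformly
dense among the nonnegative continuous functions on $[0,1]$, and put
$\psi_M(z)=M\tanh(z/M)$. For a triple $(H,j,M)$, with $K_i=K_i^{a^H}(Y)$, define
\begin{align*}
\Pi_n&:=\sum_iw_j(t_i)\,\psi_M(K_i)\,y_i,\\
V_n&:=\sum_iw_j(t_i)^2\bigl(\psi_M(K_i)^2+M^2\ind\{|y_i|>n^{-1/4}\}\bigr)y_i^2 .
\end{align*}
Thus $\Pi_n$ is the gain of a bounded momentum strategy, and $V_n$ is its realized
variance with an extra charge for large returns. The test is
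\[
\Lambda_n:=\max_{H\in\mathcal G_n,\ j,M\in\{1,\dots,q_n\}}
\Bigl(u_n\Pi_n-\frac{u_n^2}2V_n\Bigr),\qquad
\varphi_n:=\ind\Bigl\{\Lambda_n>\frac{u_n^2}2+u_n^{7/4}\Bigr\}.
\]

\begin{theorem}\label{thm:sharp}
Let $\lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item If $Y$ is any semimartingale, then $P(\varphi_n=1)\to0$.
\item Let $Y=X+\sigma_nB^{H_n}$, where $X$ is any semimartingale independent of
$B^{H_n}$. Suppose that $H_n\in\mathcal H_n$, $\sigma_n=O(1)$ and
$\rho_n(\sigma_n,H_n)\ge\lambda u_n$. Then
\[
P\bigl(\varphi_n=0,\ \lambda^2\mathcal I(X)>1\bigr)\to0 .
\]
\item Suppose that $N_n\to\infty$ and $u_n^2=2\log N_n$. Let
$X=\int_0^\cdot\sqrt{c_t}\dd W_t$, with $c$ known, deterministic, integrable and
bounded away from zero. If $\lambda^2\mathcal I(X)<1$, then every sequence of tests
$\varphi_n'$ satisfies
\[
\liminf_{n\to\infty}\Bigl(\E_{\sigma=0}\,\varphi_n'
+\sup_{H\in\mathcal H_n,\ \rho_n(\sigma,H)=\lambda u_n}\E_{\sigma,H}(1-\varphi_n')\Bigr)\ge1 .
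\]
\end{enumerate}
\end{theorem}

For $\mathcal H_n=[\underline H,3/4]$ we have $N_n=\log\log n+O(1)$, and parts (ii) and
(iii) give the minimax boundary \eqref{eq:boundary}. A test that is valid for all
semimartingales therefore has the same boundary as the best test for one known
Gaussian martingale. The lower bound persists if an independent process is added to
$X$, so the boundary is also exact for every L\'evy process with a Brownian part.

Since $\mathcal I(X)>0$, the test is consistent whenever $\sigma_n=O(1)$ and
$\rho_n/u_n\to\infty$. With $u_n^2=2\log N_n$ and the full interval, this covers
every fixed $\sigma>0$ and $H\in[\underline H,3/4]$, including $H=3/4$. If $H$ is
known, or bounded away from $3/4$, then $N_n=O(1)$ and $u_n$ may diverge arbitrarily
slowly. The cost of adaptation is thus due to the critical point alone.

\begin{remark}
The limits in Theorems~\ref{thm:composite} and~\ref{thm:sharp} hold for each fixed
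semimartingale. They cannot be uniform over all semimartingales, because for fixed
$n$ any law of the sample is produced by a piecewise constant process.
\end{remark}

\subsection{The likelihood on the semimartingale side}

Let $\ell_n(\sigma,H)$ be the log-likelihood ratio of the sampled model
$W+\sigma B^H$ against $\sigma=0$. Let $(\widehat\sigma_n,\widehat H_n)$ maximize it
over $[0,\infty)\times\mathcal J$. Denote by $\ell_n^-$ and $\ell_n^+$ its maxima
under the restrictions $H\le3/4$ and $H\ge3/4$.

\begin{theorem}\label{thm:lik}
Suppose that the law of $Y$ is absolutely continuous with respect to Wiener measure.
Then $\widehat\sigma_n\to0$ in probability and
\[
\left(\ell_n^--\log\frac{\log\log n}{4\pi},\ \ \ell_n^+-\log\frac{\log\log n}{4\pi},\ \
\frac{-\log|\widehat H_n-3/4|}{\log\log n}\right)
\xrightarrow{d}(\mathsf G^-,\mathsf G^+,\mathsf U).
\]
The three limits are independent, $P(\mathsf G^\pm\le z)=\exp(-e^{-z})$, and
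$\mathsf U$ is uniform on $(0,1)$.
\end{theorem}

By Cheridito's theorem this applies to $W+\sigma B^H$ for every $\sigma\ge0$ and
$H>3/4$. At each such parameter $\widehat H_n\to3/4$ and
$P(\widehat H_n<3/4)\to1/2$. The likelihood ratio statistic $\ell_n^+-\ell_n^-$ for
problem \eqref{eq:problem} has the same standard logistic limit under every fixed
alternative. On a fixed horizon, a fitted index near $3/4$ is therefore not by itself
evidence of critical behavior.

\section{Technical proof of universality and of the composite test}\label{sec:univ}

\subsection{Proof of Theorem~\ref{thm:univ}}

Clearly (ii) implies (i). Assume (i) and put $Y=X+G$. Apply (S2) with
$\epsilon=1/2$ in the filtration of $X$, so that $X'$ is independent of $G$. Define
\[
\mu(t)=\E(X_t^{\rm m})^2+\E\int_0^t|\mathrm dX^{\rm v}|,\qquad Z=W_{\mu(\cdot)}+G,
\]
with increments $\mu_i$ and $z_i$. Let
$\beta_i=\norm{\E[z_i\mid z_1,\dots,z_{i-1}]}_{L^2}$ and $\varrho_n=\sum_i\beta_i$. We
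claim that
\begin{equation}\label{eq:quasi}
\sup_n\varrho_n<\infty .
\end{equation}

Write $\E[z_i\mid z_1,\dots,z_{i-1}]=\beta_iK_i(Z)$, where
$K_i(Z)=\sum_{j<i}k_{ij}z_j$ has variance one. If $\beta_i=0$, take $K_i=0$. By
independence,
\begin{equation}\label{eq:unit}
\sum_jk_{ij}^2\mu_j+\Var K_i(G)\le1 .
\end{equation}
We apply Proposition~\ref{prop:dec} to $Y'=X'+G$, with these forms and $f_i=\tanh$.

For deterministic $h\in[-1,1]^n$, the Gaussian variables
$\sum h_ig_i=\sum h_iy_i-\sum h_ix_i$ are bounded in probability by (S1). Hence $v$ is
bounded in $n$. Choosing $h_i=\operatorname{sgn}\Theta_{ji}$ and using \eqref{eq:unit}
gives $\sum_i|\Theta_{ji}|\le v$ for each $j$. For $i\le j$ we have
$\Theta_{ij}=\Cov(K_i(Z),z_j)$, because $W_{\mu(\cdot)}$ has independent increments.
Therefore $\Theta_{ii}=\beta_i$ and $|\Theta_{ij}|\le\beta_j$ for $i\le j$. It follows that
\[
\sum_{i,j}|\Theta_{ij}\Theta_{ji}|\le2\sum_j\beta_j\sum_{i\le j}|\Theta_{ji}|\le2v\varrho_n .
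\]
Next, \eqref{eq:unit} and the Cauchy--Schwarz inequality give
\[
\E|K_i(Y')|\le\Bigl(\sum_jk_{ij}^2\mu_j\Bigr)^{1/2}+\sum_j|k_{ij}|\mu_j+1\le2+\sqrt{\mu(1)} .
\]
Suppose that $\varrho_n\to\infty$ along a subsequence. Along it, \eqref{eq:dec} and
\eqref{eq:jensen} with $p_i=\beta_i/\varrho_n$ yield
\[
\sum_i\tanh(K_i(Y'))\,y_i'\ge\varrho_ne^{-O_P(1)}-O_P(1+\sqrt{\varrho_n})\to\infty
\]
in probability. Since $Y'=Y$ with probability at least $1/2$, this contradicts (S1)
for $Y$. Thus \eqref{eq:quasi} holds.

Let $(s_l)$ be a finite partition with dyadic points. Apply the tower property on the
grid $n=2^m$ and let $m\to\infty$. Martingale convergence gives
\[
\sum_l\bigl\lVert\E[Z_{s_{l+1}}-Z_{s_l}\mid Z_s,\ s\le s_l]\bigr\rVert_{L^2}\le\sup_n\varrho_n .
\]
The process $Z$ is right-continuous in $L^2$. Approximating partition points from the
right therefore extends the bound to all finite partitions and to the usual
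augmentation of the filtration. So $Z$ is a c\`adl\`ag quasimartingale, and hence a
semimartingale by Rao's theorem \citep[Chapter III]{Protter2005}. This proves (ii).

Now let $G$ have stationary increments. It suffices to consider dyadic $t_*<1$. Let $n$
be a large power of two, let $m=nt_*$, and let $\tilde z_i$ be the increments of $W+G$.
Write
\[
\E[\tilde z_{m+1}\mid\tilde z_1,\dots,\tilde z_m]=\beta\sum_{k=1}^m\kappa_k\tilde z_{m+1-k},
\]
where $\beta\ge0$ and the sum has variance one. Then $\sum\kappa_k^2\le n$. For $i>m$,
stationarity shows that $\sum_k\kappa_kz_{i-k}$ has covariance $\beta$ with $z_i$ and
variance at most $1+\sum_k\kappa_k^2\mu_{i-k}$. Since
$\sum_{i>m}\sum_k\kappa_k^2\mu_{i-k}\le n\mu(1)$, Jensen's inequality gives
\[
\varrho_n\ge\sum_{i>m}\beta\Bigl(1+\sum_k\kappa_k^2\mu_{i-k}\Bigr)^{-1/2}
\ge(1-t_*)\,n\beta\Bigl(1+\frac{\mu(1)}{1-t_*}\Bigr)^{-1/2}.
\]
Hence $n\beta=O(1)$. By stationarity and the tower property,
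$\norm{\E[\tilde z_i\mid\tilde z_1,\dots,\tilde z_{i-1}]}_{L^2}\le\beta$ for $i\le m$.
As in the preceding paragraph, $W+G$ is a semimartingale on $[0,t_*]$.

For $G=\sigma B^H$ with $\sigma\neq0$ and $H\in(0,1/2)\cup(1/2,3/4]$,
\citet{Cheridito2001} shows that $W+G$ is not a semimartingale. By scaling this holds on
every interval $[0,t_*]$, which proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:composite}}

We have $\norm b_2=O(1)$. Corollary~\ref{cor:dec} and \eqref{eq:jensen} give, uniformly
in the parameters,
\begin{equation}\label{eq:Sn}
S_n=\sigma^2\chi_n\,m_n(H)+O_P(1),\qquad m_n(H):=n^{-\eta}\sum_kb_k\gamma_H(k),
\end{equation}
where $\chi_n=n^{-1}\sum_{i>n/2}\tanh'(K_i^b(Y))$ is positive and $1/\chi_n=O_P(1)$.

Let $\tilde b$ be the piecewise linear interpolation of $b$, with $\tilde b(0)=0$. For some
$v_0\in(1,n)$ it is nonnegative on $[0,v_0]$ and nonpositive on $[v_0,n]$. By
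\eqref{eq:gamma},
\[
m_n(H)=\alpha_H\Bigl(\frac{v_0}n\Bigr)^\eta I_n(\eta),\qquad
I_n(\eta):=\int_0^n\tilde b(v)\,v^{-1/2}\Bigl(\frac v{v_0}\Bigr)^\eta\dd v .
\]
Since $\tilde b(v)\log(v/v_0)\le0$, the function $I_n$ is nonincreasing. This reduces both
composite hypotheses to their endpoints.

Suppose $0\le\eta L=o(1)$. We use $\gamma_H(k)=\alpha_Hk^{\eta-1/2}(1+O(k^{-2}))$ and compare
the sum with an integral, to obtain
\begin{align*}
\alpha_H^{-1}\sum_kb_k\gamma_H(k)
&=L^{-3/2}\int_0^Le^{\eta s}\Bigl(\frac L2+\omega_n\sqrt L-s\Bigr)\dd s+O(L^{-1/2})\\
&=(1+o(1))\,\omega_n-(1+o(1))\,\frac{\eta L^{3/2}}{12}.
\end{align*}
Thus $I_n(0)\sim\omega_n$, and $I_n(14\omega_nL^{-3/2})<0$ for large $n$. For $H\le3/4$ we get
$m_n(H)\ge\alpha_HI_n(0)\gtrsim\omega_n$. For $H\ge3/4+7\omega_nL^{-3/2}$ we get $m_n(H)<0$.
Parts (i) and (ii) now follow from \eqref{eq:Sn}.

In (iii), let $\Sigma_0,\Sigma_1$ be the two covariance matrices of $\sqrt n\,y$ and let
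$\Delta=\Sigma_1-\Sigma_0$. Both matrices dominate the identity, and $\norm\Delta_\F=O(1)$ by
Lemma~\ref{lem:geom}(b). The sum of the two Kullback--Leibler divergences is
$\frac12\tr(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\frac12\norm\Delta_\F^2=O(1)$. Hence the
total variation distance stays away from one. \qed

\section{Technical proof of the detection boundary}\label{sec:detect}

Throughout this section $u=u_n$ and $q=q_n$.

\subsection{Validity for every semimartingale}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $\E_{i-1}$ denote conditional expectation at time $t_{i-1}$. By (S2) we may assume that
\[
\E\sum_i|\E_{i-1}y_i|+\E\sum_iy_i^2=O(1).
\]
Put $\kappa=u^{-1/2}$, $\bar y_i=y_i\ind\{|y_i|\le\kappa\}$ and
$m_i=\bar y_i^2\ind\{|y_i|>n^{-1/4}\}$. For a triple $(H,j,M)$ let
$h_i=uw_j(t_i)\psi_M(K_i)$ and $\bar h_i=uw_j(t_i)M$. Then
$|h_i|\le\bar h_i\le h_*:=uq^2$.

For all real $z$,
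\begin{equation}\label{eq:elem}
e^{z-z^2/2}\le1+z+\min\bigl(z^2/2,\ |z|^3/3\bigr).
\end{equation}
For $z\ge0$ the left side is at most $1+z$. For $z<0$ it is at most $e^z\le1+z+z^2/2$, and its
second derivative $|z|(|z|+2)e^{z-z^2/2}$ is at most $2|z|$, which gives the cubic bound.
Apply \eqref{eq:elem} to $z=h_i\bar y_i$ and condition successively. This shows that
$\E e^{\mathcal M}\le1$, where
\[
\mathcal M=\sum_i\Bigl(h_i\bar y_i-\tfrac12h_i^2\bar y_i^2-h_i\E_{i-1}\bar y_i
-\tfrac12\bar h_i^2\,\E_{i-1}m_i-\tfrac13h_*^3n^{-1/4}\E_{i-1}y_i^2\Bigr).
\]
There are at most $q^3N_n$ triples, so $\max\mathcal M\le\log(q^3N_n)+O_P(1)$. For each triple,
\begin{align*}
u\Pi_n-\frac{u^2}2V_n\le\mathcal M
&+h_*\sum_i\bigl(|y_i-\bar y_i|+|\E_{i-1}\bar y_i|\bigr)
+\tfrac13h_*^3n^{-1/4}\sum_i\E_{i-1}y_i^2\\
&+\tfrac12\Bigl|\sum_i\bar h_i^2(m_i-\E_{i-1}m_i)\Bigr| .
\end{align*}
None of the three error terms depends on $H$. The first is $O_P(h_*/\kappa)$, because
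$|y_i-\bar y_i|\le y_i^2/\kappa$. The second is $o_P(1)$, because $u^2\le L$. The third
involves a martingale with second moment at most $h_*^4\kappa^2\E\sum y_i^2$. Its maximum
over the $q^2$ pairs $(j,M)$ is therefore $O_P(qh_*^2\kappa)$. Altogether
\[
\Lambda_n\le\log N_n+O_P(q^5u^{3/2})\le\frac{u^2}2+O_P(u^{17/10}).
\]
Since $17/10<7/4$, the claim follows.
\end{proof}

\subsection{Power}

We work under the assumptions of Theorem~\ref{thm:sharp}(ii) and write
$G=\sigma_nB^{H_n}$. Choose $H_n'\in\mathcal G_n$ within $\tau$-distance $1/q$ of $H_n$, and
let $a=a^{H_n'}$ and $K_i=K_i^a$. By Lemma~\ref{lem:geom}(b) and (c),
\begin{equation}\label{eq:local}
\norm{a-a^{H_n}}_2\to0,\qquad\sum_{k\ge\delta n}a_k^2\to0\quad\text{for each }\delta>0 .
\end{equation}
Fix $M$ and put $\phi_n(t)=\psi_M(K_{\lceil nt\rceil}(Y))^2$. The next lemma replaces the usual
regularity assumptions on volatility.

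\begin{lemma}\label{lem:energy}
For every nonnegative measurable process $f$ with $\int_0^1f\dd t<\infty$ almost surely,
\[
\int_0^1f\phi_n\dd t\le\int_0^1f\,(c\wedge M^2)\dd t+o_P(1).
\]
\end{lemma}

\begin{proof}
Split $K_i(G)$ at lag $\delta n$. By the operator bound in Lemma~\ref{lem:geom}(a), the two
parts have variances at most $2\sigma_n^2\delta^{2H_n-1}$ and
$2\sigma_n^2\sum_{k\ge\delta n}a_k^2$. Hence $\max_i\Var K_i(G)\to0$. The function $\psi_M^2$ is
Lipschitz and $\psi_M(z)^2\le z^2\wedge M^2$. So for every closed interval $I$,
\[
\int_I\phi_n\dd t\le\frac1n\sum_{t_i\in I}K_i(X)^2+o_P(1)=\sum_{j,l}p_{jl}x_jx_l+o_P(1),
\qquad p_{jl}:=\sum_{t_i\in I}a_{i-j}a_{i-l},
\]
with $a_k=0$ for $k\le0$.

We have $0\le p_{jj}\le1$. If $t\notin I$ and $j=\lceil nt\rceil$, then $p_{jj}\to0$ by
\eqref{eq:local}. By \eqref{eq:qv}, the diagonal terms therefore sum to at most
$\int_I\mathrm d[X]+o_P(1)$.

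The off-diagonal terms sum to $2\sum_jU_jx_j$, where, with $p_{j0}=0$,
\[
U_j=\sum_{l<j}p_{jl}x_l=\sum_{l<j}(p_{jl}-p_{j,l-1})(X_{t_{j-1}}-X_{t_{l-1}}).
\]
As $a$ is decreasing, the weights $p_{jl}-p_{j,l-1}$ are nonnegative, and their sum is at most
one. The weights with $j-l\ge\delta n$ have total mass $o(1)$, since
$p_{jl}^2\le\sum_{k>j-l}a_k^2$. Because $X$ has left limits, it follows that
$U_{\lceil nt\rceil}\to0$ for every $t>0$. Also $|U_{\lceil nt\rceil}|\le2\sup_{s<t}|X_s|$. By (S3),
$\sum_jU_jx_j=o_P(1)$. We have shown that
\[
\int_I\phi_n\dd t\le\int_I\mathrm d[X]+o_P(1).
\]

Every subsequence thus has a further subsequence along which, almost surely,
$\limsup\int_I\phi_n\dd t\le\int_I\mathrm d[X]$ for all $I$ with rational endpoints. Fix such a
path. Any weak-$*$ limit point $\phi$ of $(\phi_n)$ in $L^\infty[0,1]$ satisfies $\phi\le M^2$ and
$\int_I\phi\dd t\le\int_I\mathrm d[X]$. By Lebesgue's differentiation theorem,
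$\phi\le c\wedge M^2$ almost everywhere. Weak-$*$ compactness now gives
$\limsup\int f\phi_n\dd t\le\int f(c\wedge M^2)\dd t$ along this subsequence, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:large}
For every continuous function $w$,
\[
\sum_iw(t_i)^2y_i^2\ind\{|y_i|>n^{-1/4}\}\le4\int_0^1w^2\dd\varsigma+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $X^c$ be the continuous martingale part of $X$. Let $\pi$ be a predictable density of
$\mathrm d\langle X^c\rangle$ with respect to $\mathrm d\langle X^c\rangle+\mathrm dt$. Then
$c=\pi/(1-\pi)$ Lebesgue almost everywhere. For $r>0$ put
$\tilde X=\int\ind\{\pi\le r/(1+r)\}\dd X^c$. We have
\[
\mathrm d[\tilde X]=c\,\ind\{c\le r\}\dd t,\qquad
\mathrm d[X-\tilde X]=c\,\ind\{c>r\}\dd t+\mathrm d\varsigma .
\]
The Burkholder--Davis--Gundy inequality gives $\E\sum\tilde x_i^4=O(1/n)$. Either
$|\tilde x_i|$ or $|y_i-\tilde x_i|$ is at least $|y_i|/2$, so
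\[
y_i^2\ind\{|y_i|>n^{-1/4}\}\le16\sqrt n\,\tilde x_i^4+4(y_i-\tilde x_i)^2 .
\]
Moreover $\E\sum g_i^2=\sigma_n^2n^{1-2H_n}\to0$. By \eqref{eq:qv} for $X-\tilde X$, the sum in the
lemma is at most $4\int w^2\dd[X-\tilde X]+o_P(1)$. Let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Fix $j$ and $M$, write $w=w_j$, and consider the triple $(H_n',j,M)$. It enters the maximum
for all large $n$. Let $\rho_n=\rho_n(\sigma_n,H_n)$. The sums $\sum_{k<i}a_ka_k^{H_n}$ lie in
$[0,1]$, and by \eqref{eq:local} they tend to one uniformly in $i\ge\delta n$. Also
$\psi_M'=1-\psi_M^2/M^2$. Therefore \eqref{eq:dec2} and Lemma~\ref{lem:energy} give
\[
\frac{\Pi_n}{\rho_n}=\int_0^1w\Bigl(1-\frac{\phi_n}{M^2}\Bigr)\dd t+o_P(1)
\ge\int_0^1w\Bigl(1-\frac c{M^2}\Bigr)_+\dd t-o_P(1).
\]
Since $\sum g_i^2=o_P(1)$, we have $\sum|y_i^2-x_i^2|=o_P(1)$. By \eqref{eq:qv}, the first part
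of $V_n$ equals $\int w^2\phi_n\dd[X]+o_P(1)$. Lemma~\ref{lem:energy} with $f=w^2c$ and
Lemma~\ref{lem:large} then give
\[
V_n\le\int_0^1w^2c\,(c\wedge M^2)\dd t+5M^2\int_0^1w^2\dd\varsigma+o_P(1).
\]
Define
\[
\Phi(w,M)=\lambda\int_0^1w\Bigl(1-\frac c{M^2}\Bigr)_+\dd t
-\frac12\int_0^1w^2c\,(c\wedge M^2)\dd t-\frac52M^2\int_0^1w^2\dd\varsigma .
\]
On the event $\{\Phi(w_j,M)>1/2\}$ the first integral is positive. As $\rho_n\ge\lambda u$, on that
event $\Lambda_n/u^2\ge\Phi(w_j,M)-o_P(1)$. Hence
\begin{equation}\label{eq:each}
P\bigl(\varphi_n=0,\ \Phi(w_j,M)>1/2\bigr)\to0\qquad\text{for all }j,M .
\end{equation}

It remains to optimize path by path. Let $\mathcal N$ be a Lebesgue null set carrying $\varsigma$,
and let $w^*=\lambda(c+\delta)^{-2}\ind_{[0,1]\setminus\mathcal N}$ for $\delta>0$. Then
$(w^*)^2c^2\le\lambda w^*$, so
\[
\liminf_{M\to\infty}\Phi(w^*,M)\ge\frac{\lambda^2}2\int_0^1(c+\delta)^{-2}\dd t .
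\]
For fixed $M$, the map $\Phi(\cdot,M)$ is continuous on $L^2((1+c)\dd t+\mathrm d\varsigma)$, and
$w^*$ lies in the closure of $\{w_j\}$ in that space. Letting $\delta\downarrow0$, we obtain
$\sup_{j,M}\Phi(w_j,M)\ge\lambda^2\mathcal I(X)/2$. The event $\{\lambda^2\mathcal I(X)>1\}$ is
therefore covered by the countably many events $\{\Phi(w_j,M)>1/2\}$. Up to an arbitrarily small
probability it is covered by finitely many, and \eqref{eq:each} completes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
Write $N=N_n$. From a $1$-separated subset of $\mathcal H_n$ with $N$ points, discard the
$\lceil N/2\rceil$ points with the largest $|\tau|$. Keep every $\lceil\log N\rceil$th remaining
point. This leaves a $(\log N)$-separated set $H_1,\dots,H_J$ with $J=N^{1-o(1)}$. Since
$|\tau|\le\log L$ on $\mathcal J$, these points satisfy $L_{\eta_j}\ge e^{N/2}$.

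Choose $\sigma_j$ with $\rho_n(\sigma_j,H_j)=\lambda u$, and put $\theta_j=\sigma_j^2n^{1-2H_j}$.
Then $n\theta_j^2\norm{\gamma_{H_j}}^2=\lambda^2u^2$. Let $\bar c_i=n\int_{t_{i-1}}^{t_i}c_t\dd t$ and
$\bar C=\operatorname{diag}(\bar c_i)$. The vector $\sqrt n\,\bar C^{-1/2}y$ is $\mathcal N(0,I)$ under
the null. Under the $j$th alternative it is $\mathcal N(0,I+R_j)$, where
$R_j=\theta_j\bar C^{-1/2}\Gamma_{H_j}\bar C^{-1/2}$.

We have $2(\bar c_i\bar c_l)^{-1}\le\bar c_i^{-2}+\bar c_l^{-2}$, and
$n^{-1}\sum\bar c_i^{-2}\le\mathcal I(X)$ by Jensen's inequality. Also $\norm{\gamma_{H_j}}\to\infty$
uniformly in $j$. Hence
\[
\norm{R_j}_\F^2\le n\theta_j^2\,\mathcal I(X)\bigl(1+2\norm{\gamma_{H_j}}^2\bigr)
=(4+o(1))\,\lambda^2\mathcal I(X)\log N .
\]
The matrices have nonnegative entries and $c$ is bounded below. So Lemma~\ref{lem:geom}(a) and
(c) give
\[
\norm{R_j}_\op\lesssim ue^{-N/4}\to0,\qquad\tr(R_jR_k)\lesssim u^2N^{-1/2}\to0\quad(j\ne k).
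\]

Let $\mathcal L_j$ be the $j$th likelihood ratio. Under the $j$th alternative, $\log\mathcal L_j$ has
mean $\frac12(\tr R_j-\log\det(I+R_j))\le\frac14\norm{R_j}_\F^2$ and variance
$\frac12\norm{R_j}_\F^2$. Fix $p\in(\lambda^2\mathcal I(X),1)$ and let
$\tilde{\mathcal L}_j=\mathcal L_j\ind\{\mathcal L_j\le N^p\}$. Write $\E_0$ for the null expectation.
Chebyshev's inequality gives $\E_0\tilde{\mathcal L}_j\to1$ uniformly in $j$. Moreover
$\E_0\tilde{\mathcal L}_j^2\le N^p=o(J)$. For $j\ne k$, a Gaussian integral gives
\[
\E_0\tilde{\mathcal L}_j\tilde{\mathcal L}_k\le\E_0\mathcal L_j\mathcal L_k
=\det(I-R_jR_k)^{-1/2}\le e^{\tr(R_jR_k)}=1+o(1),
\]
because the eigenvalues of $R_jR_k$ lie in $[0,1/2]$. Thus $J^{-1}\sum_j\tilde{\mathcal L}_j\to1$ in
$L^2$, and $J^{-1}\sum_j\mathcal L_j\to1$ in $L^1$. The total variation distance between the null
and the uniform mixture of the alternatives tends to zero.
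\end{proof}

\section{Technical proof of the likelihood limit}\label{sec:lik}

We prove Theorem~\ref{thm:lik}. Until the last subsection, $Y$ is a Brownian motion, so that
$\xi=\sqrt n\,y$ is a standard Gaussian vector. Put $Q(R)=\xi^\top R\xi-\tr R$. Write the model
covariance as $I+rA_H$, with $r=\sigma^2n^{1-2H}\norm{\Gamma_H}_\F$, and let
$R=R(r,H)=I-(I+rA_H)^{-1}$. The eigenvalues of $R$ lie in $[0,1)$, so
\begin{equation}\label{eq:ell}
\ell_n=\tfrac12Q(R)+\tfrac12\bigl(\tr R+\log\det(I-R)\bigr)\le\tfrac12Q(R)-\tfrac14\norm R_\F^2 .
\end{equation}
Gaussian quadratic forms satisfy $\norm{Q(R)}_{L^p}\le C_p\norm R_\F$. Kolmogorov's continuity
criterion therefore gives the following fact.
\begin{enumerate}[label=(K)]
\item If $R(\cdot)$ is $\kappa$-Lipschitz on $[0,1]^2$ in Frobenius norm, then the oscillation of
$Q(R(\cdot))$ has $L^p$ norm at most $C_p\kappa$, for every $p<\infty$.
\end{enumerate}
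Set $T=\log L$ and $\delta=\exp(-(\log T)^2)$. Note that $\delta$ is eventually smaller than every
negative power of $T$. The critical window is
\[
\mathcal C=\{H:\ 1/(\delta L)\le|\eta|\le\delta\}.
\]

\subsection{Localization to the critical window}

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $A_H$. By Lemma~\ref{lem:geom}(a) and
$\norm{\Gamma_H}_\F\le n$, we have $\nu_k\gtrsim\nu_1/k$ and $\nu_n\gtrsim1/n$. For $r\ge n^2$ it
follows that $\ell_n\le\frac12|\xi|^2-\frac n2(\log n-O(1))$. This bound is negative with
probability tending to one.

For $1\le r\le n^2$ we claim that
\begin{equation}\label{eq:growth}
\norm R_\F^2\ge\tfrac14\sum_k\min(1,r\nu_k)^2\gtrsim\sqrt r .
\end{equation}
If $\nu_1\le r^{-1/2}$, then $\min(1,r\nu_k)\ge\sqrt r\,\nu_k$ and the sum is at least $r$.
Otherwise $r\nu_k\gtrsim1$ for all $k\le\sqrt r$. This proves \eqref{eq:growth}.

Let $\mathcal E\subset\mathcal J$ be an interval of $\tau$-length at most one. For an integer
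$0\le k<n^2$, divide $\{k\le r\le k+1\}\times\mathcal E$ into $k+1$ cells of equal $\tau$-length. We
have $\norm{\partial_rR}_\F\le1$, and $\norm{\partial_\tau R}_\F\lesssim r$ by
Lemma~\ref{lem:geom}(b). So $R$ is $O(1)$-Lipschitz on each cell rescaled to the unit square. Let
$\beta$ be the minimum of $\norm R_\F$ on the cell. By (K), the supremum of $|Q(R)|$ on the cell has
$L^{16}$ norm $\lesssim1+\beta$. For $z\ge1$, \eqref{eq:ell} and \eqref{eq:growth} then give
\[
P\Bigl(\sup_{\rm cell}\ell_n>z\Bigr)\lesssim\frac{(1+\beta)^{16}}{(z+\beta^2)^{16}}
\lesssim(z+\sqrt k)^{-8}\le(z^2+k)^{-4}.
\]
Summing over cells, for every integer $k_0\ge0$,
\[
P\Bigl(\sup_{H\in\mathcal E,\ k_0\le r\le n^2}\ell_n>z\Bigr)\lesssim(z^2+k_0)^{-2}.
\]
The set $\mathcal J\setminus\mathcal C$ is covered by $O((\log T)^2)$ intervals $\mathcal E$, and
$\mathcal J$ is covered by $O(T)$ of them. Take $z=(\log T)^{3/4}$, with $k_0=0$ for the first cover
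and $k_0=\lfloor T\rfloor$ for the second. With probability tending to one,
\begin{equation}\label{eq:outside}
\ell_n\le(\log T)^{3/4}\quad\text{whenever }H\notin\mathcal C\text{ or }r\ge T .
\end{equation}

\subsection{Quadratic expansion on the window}

Let $H\in\mathcal C$ and $r\le T$. Then $\norm{A_H}_\op\lesssim\sqrt\delta$ by
Lemma~\ref{lem:geom}(a). Hence $\norm{R-rA_H}_\F\lesssim T^2\sqrt\delta$, and
\[
\tfrac12\bigl(\tr R+\log\det(I-R)\bigr)=-r^2/4+O(T^3\sqrt\delta).
\]
Take a grid of mesh $T^{-3}$ in $(r,\tau)$. It has $O(T^8)$ points, so the maximum of
$|Q(R-rA_H)|$ over it is $O_P(T^6\sqrt\delta)$. The matrix $R-rA_H$ is $O(T)$-Lipschitz in
$(r,\tau)$. By (K) with $p=8$, the largest oscillation of $Q(R-rA_H)$ over a grid square is
$O_P(1/T)$. With $Z_n(H)=Q(A_H)/\sqrt2$ we conclude that
\begin{equation}\label{eq:quad}
\sup_{H\in\mathcal C,\ r\le T}\Bigl|\ell_n-\frac{rZ_n(H)}{\sqrt2}+\frac{r^2}4\Bigr|=o_P(1).
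\end{equation}
The approximating quadratic has maximum $Z_n(H)_+^2/2$ over $r\ge0$, attained at
$r=\sqrt2Z_n(H)_+$.

\subsection{Gaussian approximation}

Parametrize each of the two components of $\mathcal C$ by
\[
s=-\log|\eta|\in[(\log T)^2,\ T-(\log T)^2].
\]
Then $|\mathrm d\tau/\mathrm ds|\le1$. Let $\zeta^-$ and $\zeta^+$ be independent centered stationary
Gaussian processes with covariance $1/\cosh(s/2)$, independent of $Y$. By
Lemma~\ref{lem:geom}(d), the covariance of $Z_n$ on the two components equals that of
$(\zeta^-,\zeta^+)$ up to $O(\delta)$.

Take a grid of mesh $T^{-3}$ in $s$. By (K), the largest oscillation of $Z_n$ between neighboring
grid points is $O_P(T^{-2})$. Kolmogorov's criterion gives the same bound for $\zeta^\pm$. Let
$\mathbf F$ consist of the grid values of $Z_n$ and the values of $Y$ at finitely many fixed times,
rounded to the sampling grid. Its dimension is $d=O(T^4)$. Let $\mathbf F^*$ be the Gaussian vector
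obtained by replacing $Z_n$ with $\zeta^\pm$, and let $\Sigma^*$ be its covariance matrix.

Each $F_i$ belongs to the Wiener chaos of order $d_i\in\{1,2\}$. For such vectors, the
interpolation bound of \citet[Theorem 6.1.2]{NP2012} implies that, for $h\in C^2$ with bounded
second derivatives,
\[
|\E h(\mathbf F)-\E h(\mathbf F^*)|\le d^2\max_{i,j}\norm{\partial_{ij}h}_\infty\,
\max_{i,j}\bigl\lVert\Sigma_{ij}^*-d_i^{-1}\langle\nabla F_i,\nabla F_j\rangle\bigr\rVert_{L^2},
\]
where the gradients are taken in $\xi$. The last maximum is $O(\sqrt\delta)$. Indeed, for two
quadratic coordinates the normalized inner product is $\xi^\top A_HA_{H'}\xi$, with mean
$\tr(A_HA_{H'})$ and variance at most $2\norm{A_H}_\op^2$. For one linear and one quadratic
coordinate it has $L^2$ norm at most $\sqrt2\norm{A_H}_\op$. For two linear coordinates it equals
$\Sigma^*_{ij}$.

Choose $h$ to be a product of smooth approximations, at scale $T^{-2}$, of indicators of
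half-lines. The error is then $O(T^{12}\sqrt\delta)=o(1)$. Uniformly in $\mathbf z\in\mathbb R^d$, and
with coordinatewise inequalities,
\begin{equation}\label{eq:compare}
P(\mathbf F^*\le\mathbf z-T^{-2})-o(1)\le P(\mathbf F\le\mathbf z)
\le P(\mathbf F^*\le\mathbf z+T^{-2})+o(1).
\end{equation}

\subsection{Final proof of Theorem~\ref{thm:lik}}

We use a classical result \citep[Chapters 8 and 9]{LLR1983}. Suppose that a centered stationary
Gaussian process has covariance $1-\lambda_2s^2/2+o(s^2)$ at zero and $o(1/\log s)$ at infinity. If
$T\sqrt{\lambda_2}\,e^{-z_T^2/2}/(2\pi)\to\vartheta$ with $z_T\to\infty$, then its maximum over $[0,T]$
is at most $z_T$ with probability tending to $e^{-\vartheta}$. Moreover, its normalized maxima over
disjoint intervals with lengths proportional to $T$ are asymptotically independent. For
$\zeta^\pm$ we have $\lambda_2=1/4$.

Fix $J$ and split each component of $\mathcal C$ into $J$ intervals of equal $s$-length. The $2J$
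maxima of $(\zeta^\pm)_+^2/2$, centered by $\log(T/(4\pi J))$, converge to independent standard
Gumbel variables. At height $O(\sqrt{\log T})$, an error $O_P(T^{-2})$ changes the square by $o_P(1)$.
So \eqref{eq:compare} gives the same limit for the maxima of $(Z_n)_+^2/2$. The convergence is joint
with any finite set of values of $Y$, and the limit is independent of these values. In particular
$\sqrt2\max_{\mathcal C}Z_n\le T$ with probability tending to one. By \eqref{eq:quad}, the same joint
limit holds for the $2J$ maxima of $\ell_n$ over $r\le T$.

Now let the law of $Y$ have a density with respect to Wiener measure. This density can be
approximated in $L^1$ by bounded continuous functions of finitely many values of $Y$. The
asymptotic independence therefore shows that the $2J$ maxima have the same limit under the new
law. Statement \eqref{eq:outside} also remains valid, by absolute continuity.

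The maxima on the window are of order $\log T$. By \eqref{eq:outside}, with probability tending to
one, $\ell_n^-$ and $\ell_n^+$ are the largest of the $J$ maxima on the respective side, and the
global maximizer has $H\in\mathcal C$ and $r\le T$. The maximum of $J$ independent standard Gumbel
variables is a standard Gumbel variable plus $\log J$. The index at which it is attained is uniform
and independent of its value. Hence the centered pair $(\ell_n^-,\ell_n^+)$ converges to
$(\mathsf G^-,\mathsf G^+)$. The index of the $s$-interval containing $\widehat H_n$ is asymptotically
uniform on $\{1,\dots,J\}$ and independent of this pair. Since $-\log|H-3/4|=s+\log2$, letting
$J\to\infty$ gives the third coordinate.

Finally, on $\mathcal C$, Lemma~\ref{lem:geom}(a) gives
$r\gtrsim\sigma^2L_\eta^{1/2}\gtrsim\sigma^2\delta^{-1/2}$. Thus
$\widehat\sigma_n^2\lesssim T\sqrt\delta\to0$ with probability tending to one. \qed

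\section{Conclusion}

The threshold $H=3/4$ cannot be lowered by replacing Brownian motion with any other independent
semimartingale. For a fractional component of fixed positive size, the side on which $H$ lies can
be decided from one finite stretch of data, at the optimal rate and without a model for that
semimartingale. Weak components can be detected down to the exact boundary of the Gaussian
problem. The geometry that produces the triple logarithm in this boundary also attracts the
maximum likelihood estimator to $3/4$.

These are asymptotic statements with slowly diverging normalizations, and the tuning sequences
were chosen to keep the proofs short. We make no claim about finite-sample calibration. The
observations are assumed free of microstructure noise. Under the alternative the two components
are independent, and correlation is known to change the picture \citep{CDM2025}.

\appendix
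\section{Technical appendix: logarithmic sums and covariance estimates}

We prove Lemma~\ref{lem:geom}. By \eqref{eq:gamma}, uniformly in $H\in\mathcal J$ and $k\ge1$,
\[
\gamma_H(k)=\alpha_Hk^{\eta-1/2}(1+O(k^{-2})),\quad\gamma_H(k)\asymp k^{\eta-1/2},\quad
\partial_H\gamma_H(k)=\gamma_H(k)(2\log k+O(1)).
\]
For $s$ in a compact subset of $(-1,1)$, let
\[
F(s)=\int_0^Le^{sv}\dd v\asymp(1+n^s)L_s .
\]
Comparison with an integral shows that $\sum_{k<n}k^{s-1}$ and $\sum_{k<n}(1-k/n)k^{s-1}$ are both of
order $F(s)$, and that both equal $F(s)+O(1+n^s)$. With $s=\eta+\eta'$ we obtain
\begin{equation}\label{eq:inner}
\frac{\tr(\Gamma_H\Gamma_{H'})}n=1+2\sum_{k=1}^{n-1}\Bigl(1-\frac kn\Bigr)\gamma_H(k)\gamma_{H'}(k)
=2\alpha_H\alpha_{H'}F(s)\bigl(1+O(1/L_s)\bigr),
\end{equation}
and this quantity is also $\asymp F(s)$.

\emph{Part (a).} The first assertion follows from these estimates with $H'=H$. Every row sum of
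$\Gamma_H$ is at most
\[
\sum_{|k|<n}\gamma_H(|k|)=n^{2H}-(n-1)^{2H}\le2n^{2H-1}.
\]
This bounds $\norm{\Gamma_H}_\op$, and gives
$\norm{A_H}_\op^2\lesssim n^{2\eta}/((1+n^{2\eta})L_\eta)\le1/L_\eta$. Next, take $k$ consecutive
blocks of length $m=\lfloor n/k\rfloor$. By self-similarity, the compression of $\Gamma_H$ to their
normalized indicators is $m^{2H-1}$ times the $k\times k$ version of $\Gamma_H$. The spectral density
of fractional Gaussian noise is at least a constant times $(1-\cos x)|x|^{-2H-1}\gtrsim1$ on
$[-\pi,\pi]$. So all eigenvalues of the compression are $\gtrsim m^{2H-1}$, and the min--max
principle gives the last assertion.

\emph{Part (b).} Grouping $k$ into dyadic blocks gives
\[
\sum_{k<n}k^{2\eta-1}(1+\log k)^2\lesssim L_\eta^3\quad(\eta\le0),\qquad
\sum_{k<n}k^{2\eta-1}\Bigl(1+\log\frac nk\Bigr)^2\lesssim n^{2\eta}L_\eta^3\quad(\eta\ge0).
\]
Let $\kappa=0$ if $\eta<0$ and $\kappa=2L$ if $\eta\ge0$. Then
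\[
\norm{\partial_H\gamma_H-\kappa\gamma_H}\lesssim L_\eta\norm{\gamma_H},\qquad
\norm{\partial_H\Gamma_H-\kappa\Gamma_H}_\F\lesssim L_\eta\norm{\Gamma_H}_\F .
\]
For $\eta\ge0$, the diagonal of the matrix is absorbed by the term $k=1$ of the second sum. For any
nonvanishing Euclidean curve $v$ and any scalar $\kappa$, the derivative of $v/|v|$ has norm at most
$|v'-\kappa v|/|v|$. Since $\mathrm d\tau/\mathrm dH=2L_\eta$, the first assertion follows. For
$\eta\ge0$,
\[
\norm{\partial_H(n^{1-2H}\Gamma_H)}_\F=n^{-1/2-\eta}\norm{\partial_H\Gamma_H-2L\Gamma_H}_\F
\lesssim L_\eta^{3/2}\le L^{3/2}.
\]

\emph{Part (c).} For $\eta,\eta'\le0$,
\[
\tr(A_HA_{H'})\asymp\frac{L_{\eta+\eta'}}{\sqrt{L_\eta L_{\eta'}}}
\le\frac{\min(L_\eta,L_{\eta'})}{\sqrt{L_\eta L_{\eta'}}}=e^{-|\tau-\tau'|/2}.
\]
Also $\sum_{\delta n\le k<n}\gamma_H(k)^2\le C_\delta n^{2\eta}$, whereas
$\norm{\gamma_H}^2\asymp F(2\eta)\ge Ln^{2\eta}$.

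\emph{Part (d).} Here $1/L_s=1/L+|s|\le3\delta$ for $s\in\{2\eta,2\eta',\eta+\eta'\}$. By
\eqref{eq:inner},
\[
\tr(A_HA_{H'})=\frac{F(\eta+\eta')}{\sqrt{F(2\eta)F(2\eta')}}+O(\delta).
\]
If $\eta\eta'>0$, then $F(s)=|s|^{-1}\max(1,n^s)(1+O(e^{-1/\delta}))$ at these three values, which
gives the stated formula. If $\eta\eta'<0$, apply the Cauchy--Schwarz inequality separately on
$[0,L/2]$ and $[L/2,L]$. The ratio is then at most $e^{-|\eta|L/2}+e^{-|\eta'|L/2}=O(\delta)$. \qed

\end{document}
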